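# Paving the Regularization Path of Regularized Least-Squares with a Bounded Number of Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LOOCV) uses as many folds as there are training examples. We show that, for regularized least-squares (RLS), a bounded number of well-chosen folds gives nearly the same residuals. For every kernel matrix and every $0<\varepsilon\le1/4$, there is one partition into $O(\varepsilon^{-3}\log^6(1/\varepsilon))$ folds whose residual vector is within relative error $4\varepsilon$ of that of LOOCV. This holds for all label vectors and all regularization parameter values at which the leverages are at most $1/2$, and a leverage-weighted bound holds without this restriction. The result covers sparse RLS with a fixed set of $n$ basis vectors. If held-out basis vectors are removed, $n$ further folds suffice, and at least $n$ folds can be necessary. The proof strengthens the paving theorem that settled the Kadison–Singer problem: all members of an increasing chain of positive contractions can be paved at once, with a number of blocks independent of the dimension and of the length of the chain.

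## 1 Introduction

This paper concerns cross-validation (CV) for regularized least-squares (RLS) and for its sparse variant, in which $n$ of the $m$ training examples serve as basis vectors. For both methods, hold-out predictions can be recovered from a single trained model. Formulas for standard RLS appear in [2,3]. Pahikkala et al. [1] gave one for sparse RLS that also removes the held-out basis vectors and can be reused for every value of the regularization parameter $\lambda$.

These formulas accept any hold-out sets, so the user must still choose the folds. Leave-one-out CV (LOOCV) disturbs the training set least, whereas $N$-fold CV is in general more biased. This bias has been analyzed for randomly drawn data and folds that ignore the inputs (see, e.g., [4,5], and [6,7] for ridge regression).

How many folds are needed if they may be chosen after seeing the inputs? We ask for a single partition that reproduces the LOOCV residuals for every label vector and every $\lambda$. For one value of $\lambda$, this turns out to be exactly Anderson's paving problem for the hat matrix. That problem is equivalent to the Kadison–Singer problem and was solved by Marcus, Spielman, and Srivastava [8].

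Parameter selection, however, uses the same folds for all $\lambda$, so infinitely many matrices must be paved together. The closest earlier results are due to Ravichandran and Srivastava [9] and Bownik [10]. They pave $T$ matrices to accuracy $\varepsilon$ with $O(T\varepsilon^{-2})$ blocks, which is optimal for general matrices [9]. Applied to the spectral projections of the kernel matrix, this gives $O(n\varepsilon^{-2})$ folds. Applied to a grid of parameter values, it gives $O(\varepsilon^{-3}\log(\kappa/\varepsilon))$ folds, where $\kappa$ is the ratio of the extreme nonzero eigenvalues. Neither quantity is bounded in terms of $\varepsilon$.

Here we remove the dependence on the data. Theorem 1 states that every increasing chain of matrices between $0$ and $I$ can be paved with $O(\varepsilon^{-3}\log^6(1/\varepsilon))$ blocks. One partition therefore paves all functions of bounded variation of a given symmetric matrix. Theorem 2 converts this into a comparison of $N$-fold CV with LOOCV, which is a relative error bound wherever the leverages stay away from one. Under a similar leverage condition, the same folds work for gradient flow with early stopping. For the RLS path, $O(\varepsilon^{-8})$ suitable folds can be found in polynomial time.

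We also show that $\Omega(\varepsilon^{-2})$ folds can be necessary. The uniform guarantee fails for a bounded number of random folds, and it fails when $\lambda$ and the basis size vary independently.

## 2 Hold-Out for Sparse Regularized Least-Squares

We use the notation of [1]. Let $F=\{1,\dots,m\}$, let $K\in\mathbb R^{m\times m}$ be a strictly positive definite kernel matrix, and let $Y\in\mathbb R^m$ contain the labels. One subscript set selects rows of a matrix, and two select rows and columns. We write $\overline H=F\setminus H$. The symbol $\preceq$ denotes the positive semidefinite order, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_q$ the Schatten $q$-norm. In particular, $\|\cdot\|_2$ is the Frobenius norm.

Given a basis $B\subseteq F$ of size $n$, sparse RLS minimizes
$$\|Y-(K_B)^{\mathrm T}A\|^2+\lambda A^{\mathrm T}K_{BB}A$$
over $A\in\mathbb R^n$. This is the same as standard RLS with the kernel matrix $\widetilde K=(K_B)^{\mathrm T}(K_{BB})^{-1}K_B$, which equals $K$ when $B=F$. The fitted values are $G_\lambda Y$ and the training residuals are $S_\lambda Y$, where
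$$G_\lambda=\widetilde K(\widetilde K+\lambda I)^{-1},\qquad S_\lambda=I-G_\lambda=\lambda(\widetilde K+\lambda I)^{-1}.$$
The diagonal entries of the hat matrix $G_\lambda$ are the leverages. We denote the largest by $h_\lambda$.

There are two ways of holding out a set $H$. With a *fixed basis*, only the loss terms indexed by $H$ are dropped. With *basis removal*, as in [1], the basis is also reduced to $B\setminus H$. The two agree if $H\cap B=\emptyset$, and by the representer theorem they agree if $B=F$. We use a fixed basis unless stated otherwise. Block inversion then gives the known expression [2,3] for the hold-out residuals:
$$Y_H-\widetilde K_{H\overline H}(\widetilde K_{\overline H\,\overline H}+\lambda I)^{-1}Y_{\overline H}=((S_\lambda)_{HH})^{-1}(S_\lambda Y)_H.\tag{1}$$

Now fix a partition of $F$ into folds. Let $r\in\mathbb R^m$ collect the hold-out residuals of all folds, and let $r^{\rm loo}$ be the corresponding vector for LOOCV. For a matrix $M$, let $\operatorname{off}(M)$ keep the entries $M_{ij}$ for which $i\ne j$ lie in the same fold, and set the others to zero. We say that the partition *paves* $M$ to accuracy $\varepsilon$ if $\|\operatorname{off}(M)\|\le\varepsilon$. Note that $\|\operatorname{off}(M)\|\le2\|M\|$, and that splitting folds cannot increase $\|\operatorname{off}(M)\|$.

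Let $D_\lambda$ be the diagonal part of $S_\lambda$. By (1),
$$(D_\lambda-\operatorname{off}(G_\lambda))\,r=S_\lambda Y=D_\lambda r^{\rm loo},\tag{2}$$
and hence $D_\lambda(r-r^{\rm loo})=\operatorname{off}(G_\lambda)\,r$. The map $Y\mapsto r$ is invertible. Therefore the statement
$$\|D_\lambda(r-r^{\rm loo})\|\le\varepsilon\|r\|\quad\text{for all }Y\in\mathbb R^m\tag{3}$$
holds if and only if the folds pave $G_\lambda$ to accuracy $\varepsilon$.

## 3 Simultaneous Paving of a Chain

A *chain* is a family of symmetric matrices $0\preceq G\preceq I$ that is totally ordered by $\preceq$. All constants implied below are absolute, unless stated otherwise.

**Theorem 1.** *Let $0<\varepsilon\le1/4$. For every chain of $m\times m$ matrices, there is a partition of $F$ into $O(\varepsilon^{-3}\log^6(1/\varepsilon))$ sets that paves every member to accuracy $\varepsilon$. If the chain has $T$ members, $O(\varepsilon^{-2}\log^4(1/\varepsilon)\log^2(T+1))$ sets also suffice.*

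Along a chain, each diagonal entry passes through only $O(1/\varepsilon)$ levels, so we try to describe each index by that many vectors. The difficulty is that different indices reach a given level at different times. Cutting off orthonormal vectors at different positions is a triangular truncation, and its operator norm can be of order $\log m$. The first lemma removes this growth by adding a small tail to every truncated vector.

The lemma is related to Arveson's distance formula [11] and to its versions with simultaneous Hilbert–Schmidt control [12,13]. We need control of each vector separately. The triangular factor in the proof plays the role of the analytic cut-off functions used by Bourgain [14].

Let $\Pi_k$ be the projection of $\mathbb R^d$ onto the first $k$ coordinates.

**Lemma 1.** *Let $v_1,\dots,v_m\in\mathbb R^d$ be orthonormal, let $k_1,\dots,k_m\in\{0,\dots,d\}$, and let $0<\eta\le1/2$. There are vectors $w_1,\dots,w_m$ such that*
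$$\Pi_{k_i}w_i=\Pi_{k_i}v_i,\qquad\|(I-\Pi_{k_i})w_i\|^2\le\eta,\qquad\sum_iw_iw_i^{\mathrm T}\preceq bI,$$
*where $b\geq16$ depends only on $\eta$ and $b=O(\log^3(1/\eta))$.*

*Proof.* We first record a trace inequality, then pass to a dual problem, and finally solve the dual problem explicitly.

By Macaev's theorem [15, Ch. III], there is a constant $c_0$ such that triangular truncation has norm at most $c_0q$ on the Schatten class of any order $q\ge2$. The same bound holds when each row is cut at its own position, as is seen by sorting the rows and inserting zero rows and columns.

Let $p\ge1$ be an integer and $\beta=2(2c_0p)^2$. For any orthonormal family $(o_i)_{i\in E}$ with $E\subseteq F$, the matrix $\Gamma=\sum_{i\in E}\Pi_{k_i}o_io_i^{\mathrm T}\Pi_{k_i}$ then satisfies $\operatorname{tr}\Gamma^p\le(\beta/2)^p|E|$. Since $\Gamma\preceq\beta I+\beta^{1-p}\Gamma^p$, we obtain
$$\operatorname{tr}(\Psi\Gamma)\le\beta\operatorname{tr}\Psi+4\beta2^{-p}|E|\qquad\text{whenever }0\preceq\Psi\preceq4I.\tag{4}$$
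Put $\theta=\eta/4$, choose $p=O(\log(1/\eta))$ so that $16\beta2^{-p}\le\theta$, and set
$$b=4\beta\,(5+\log_2(1/\theta))+16.$$

Call $(w_i)$ admissible if $\Pi_{k_i}w_i=\Pi_{k_i}v_i$ for all $i$, and write $g_i=(I-\Pi_{k_i})w_i$. Consider the pairs $(Z,\zeta)$, with $Z$ symmetric and $\zeta\in\mathbb R^m$, for which some admissible family has $Z\succeq\sum_iw_iw_i^{\mathrm T}$ and $\zeta_i\ge\|g_i\|^2$ for all $i$. They form a closed, convex, upward closed set. If the lemma fails, this set can be strictly separated from $(bI,(\eta,\dots,\eta))$. Thus there are $\Omega\succeq0$ and $\omega_i\ge0$ with
$$\inf_{(w_i)\text{ admissible}}\ \sum_i\big(w_i^{\mathrm T}\Omega w_i+\omega_i\|g_i\|^2\big)>b\operatorname{tr}\Omega+\eta\sum_i\omega_i.$$
By strictness we may assume that every $\omega_i$ is positive. Rounding each one up to an integer power of two increases it by a factor less than two. It therefore suffices, for weights that are powers of two, to construct an admissible family with
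$$\sum_i\big(w_i^{\mathrm T}\Omega w_i+\omega_i\|g_i\|^2\big)\le b\operatorname{tr}\Omega+\frac\eta2\sum_i\omega_i.\tag{5}$$

Fix a power of two $\omega$ and let $E=\{i:\omega_i=\omega\}$. Let $\Theta=\Theta_\omega$ be obtained from $\Omega/\omega$ by replacing all eigenvalues that are at most $\theta$ with zero. Then
$$\omega\Theta\preceq\Omega\preceq\omega(\Theta+\theta I).\tag{6}$$
Factor $I+\Theta=R^{\mathrm T}R$, where $R$ is lower triangular with positive diagonal. For $i\in E$, define
$$x_i=\Pi_{k_i}Rv_i,\qquad w_i=R^{-1}x_i.$$
These vectors are admissible, because $\Pi_kR^{-1}\Pi_k=\Pi_kR^{-1}$ for every $k$.

We have $w_i^{\mathrm T}\Theta w_i=\|x_i\|^2-\|w_i\|^2$ and $\|g_i\|\le\|w_i-x_i\|$. Consequently,
$$w_i^{\mathrm T}\Theta w_i+\|g_i\|^2\le x_i^{\mathrm T}\Psi x_i,\qquad\text{where }\Psi=2I-R^{-1}-(R^{-1})^{\mathrm T}.\tag{7}$$
Since $\|R^{-1}\|\le1$, we have $0\preceq\Psi\preceq4I$. Moreover,
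$$\operatorname{tr}\Psi=2\sum_j(1-1/R_{jj})\le2\sum_j\ln R_{jj}=\ln\det(I+\Theta).$$

Write $R=U(I+\Theta)^{1/2}$ with $U$ orthogonal. The inequality $(\sqrt{1+\sigma}-1)^2\le\sigma$ gives $\|x_i-\Pi_{k_i}Uv_i\|^2\le v_i^{\mathrm T}\Theta v_i$. Applying (4) to the orthonormal vectors $Uv_i$, we get
$$\sum_{i\in E}x_i^{\mathrm T}\Psi x_i\le2\beta\ln\det(I+\Theta)+8\beta2^{-p}|E|+8\sum_{i\in E}v_i^{\mathrm T}\Theta v_i.\tag{8}$$

By (6), (7), and $\|w_i\|^2\le1+\|g_i\|^2$, the $i$th term on the left of (5) is at most $\omega(2x_i^{\mathrm T}\Psi x_i+\theta)$. We sum over all classes $E$, using (8), (6), and $\sum_iv_i^{\mathrm T}\Omega v_i\le\operatorname{tr}\Omega$. The left side of (5) is then at most
$$4\beta\sum_\omega\omega\ln\det(I+\Theta_\omega)+16\operatorname{tr}\Omega+2\theta\sum_i\omega_i.$$

An eigenvalue $\sigma>0$ of $\Omega$ contributes $\omega\ln(1+\sigma/\omega)$ to the first sum, and does so only when $\omega<\sigma/\theta$. The terms with $\omega\le\sigma$ are at most $\sqrt{\sigma\omega}$, so their total is below $4\sigma$. There are at most $1+\log_2(1/\theta)$ other terms, each at most $\sigma$. The first sum is thus at most $(5+\log_2(1/\theta))\operatorname{tr}\Omega$, which proves (5). □

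The second lemma paves a family that has several vectors for each index. It adapts the argument of [10] for block diagonal matrices.

For positive semidefinite matrices $A_1,\dots,A_m$, let $\mu(A_1,\dots,A_m)$ be the largest root of the mixed characteristic polynomial
$$x\mapsto\prod_i(1-\partial_{z_i})\det\Big(xI+\sum_iz_iA_i\Big)\Big|_{z=0}.$$
This polynomial is real-rooted [8] and symmetric in the $A_i$. We use five known facts, in which all matrices are positive semidefinite. In order, they are Lemma 2.5, Theorem 2.8 (rescaled from [8, Theorem 5.1]), and Lemmas 2.6, 2.7, and 2.13 of [10].

- **(M1)** If $X_1,\dots,X_m$ are independent and take finitely many values, some outcome has $\mu(X_1,\dots,X_m)\le\mu(\mathbb EX_1,\dots,\mathbb EX_m)$.
- **(M2)** If $\sum_iA_i\preceq aI$ and $\operatorname{tr}A_i\le\tau$ for all $i$, then $\mu(A_1,\dots,A_m)\le(\sqrt a+\sqrt\tau)^2$.
- **(M3)** The function $\mu$ is nondecreasing in each argument.
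- **(M4)** $\|\sum_iA_i\|\le\mu(A_1,\dots,A_m)$.
- **(M5)** If the range of $Z_0$ is orthogonal to the ranges of all $A_i$, and $\operatorname{tr}Z\ge\operatorname{tr}Z_0$, then $\mu(A_1+Z_0,A_2,\dots,A_m)\le\mu(A_1+Z,A_2,\dots,A_m)$.

**Lemma 2.** *Let $U_1,\dots,U_m$ be matrices with $\sum_iU_iU_i^{\mathrm T}\preceq aI$ and $\|U_i\|_2^2\le\tau\le a$. For a positive integer $N$, put $\rho=a/N+2\sqrt{a\tau/N}$. There is a partition of $F$ into at most $N$ sets such that, for each set $H$ and all vectors $c_i$,*
$$\Big\|\sum_{i\in H}U_ic_i\Big\|^2\le\sum_{i\in H}\|U_ic_i\|^2+\rho\sum_{i\in H}\|c_i\|^2.\tag{9}$$

*Proof.* Add new orthonormal coordinate vectors $f_1,\dots,f_m$, and set
$$A_i=U_iU_i^{\mathrm T}+(\tau-\|U_i\|_2^2)f_if_i^{\mathrm T}.$$
Then $\operatorname{tr}A_i=\tau$ and $\sum_iA_i\preceq aI$. Take $N$ orthogonal copies of this space, together with further unused coordinate vectors $f'_1,\dots,f'_m$. Let $X_i$ be $A_i$ placed in a uniformly random copy, independently for each $i$. By (M1) and (M2), some outcome has
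$$\mu(X_1,\dots,X_m)\le(\sqrt{a/N}+\sqrt\tau)^2=\tau+\rho.$$
This outcome defines the partition.

Fix a set $H$ and vectors $c_i$, discarding the indices with $c_i=0$. Let $u_i=U_ic_i/\|c_i\|$, placed in the copy belonging to $H$. Then $u_iu_i^{\mathrm T}\preceq X_i$. The following three replacements do not increase $\mu$.

First, by (M3), replace $X_i$ with zero for $i\notin H$. Second, by (M5), replace each remaining $X_i$ with $u_iu_i^{\mathrm T}+(\tau-\|u_i\|^2)f'_i(f'_i)^{\mathrm T}$. Third, apply (M1) with independent random signs to replace these matrices with $\hat u_i\hat u_i^{\mathrm T}$, where
$$\hat u_i=u_i\pm(\tau-\|u_i\|^2)^{1/2}f'_i.$$

By (M4), the Gram matrix of the $\hat u_i$ has norm at most $\tau+\rho$. Its diagonal entries equal $\tau$, and its other entries are $\langle u_i,u_j\rangle$. Evaluating its quadratic form at $(\|c_i\|)_{i\in H}$ gives (9). □

*Proof of Theorem 1.* There are finitely many partitions of $F$, so it suffices to treat a finite chain $G_1\preceq\dots\preceq G_T$. Put $G_0=0$ and $G_{T+1}=I$. Choose matrices $V_t$ with $V_t^{\mathrm T}V_t=G_t-G_{t-1}$, and stack $V_1,\dots,V_{T+1}$ into a matrix $V$. Its columns $v_i$ are orthonormal, and
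$$G_t=V^{\mathrm T}Q_tV,$$
where $Q_t$ projects onto the coordinates of the first $t$ blocks.

Let $L=2^s$ be the least power of two with $L\ge4/\varepsilon$. For $1\le l\le L$, let $t(i,l)$ be the largest $t$ with $(G_t)_{ii}\le l/L$. For each $l$, apply Lemma 1 with $\eta=1/L$, cutting $v_i$ after block $t(i,l)$. Call the resulting vectors $w_{i,l}$, and put $t(i,0)=0$ and $w_{i,0}=0$.

For each of the $2L-1$ dyadic intervals $J=(l,l']\subseteq(0,L]$ with integer endpoints, define
$$u_{i,J}=w_{i,l'}-w_{i,l}.$$
Lemma 1 gives $\sum_iu_{i,J}u_{i,J}^{\mathrm T}\preceq4bI$ and
$$\|u_{i,J}\|^2\le3\|(Q_{t(i,l')}-Q_{t(i,l)})v_i\|^2+6/L.$$
For intervals of equal length, the projections on the right are mutually orthogonal. Hence
$$\sum_J\|u_{i,J}\|^2\le3s+15,\qquad\sum_{i,J}u_{i,J}u_{i,J}^{\mathrm T}\preceq8LbI.\tag{10}$$

Carry out the same construction for the chain $I-G_T\preceq\dots\preceq I-G_1$. Let $U_i$ be block diagonal with two blocks, whose columns are the vectors $u_{i,J}$ of the two constructions. Lemma 2 applies with $\tau=6s+30$ and $a=8Lb$. We take
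$$N=\lceil36s^2a\tau/\varepsilon^2\rceil,\tag{11}$$
which ensures $s\rho\le\varepsilon/2$.

Fix $t$, a fold $H$, and a vector $\xi$ supported on $H$. Let $l_i\ge1$ be the least integer with $(G_t)_{ii}\le l_i/L$. Then $t\le t(i,l_i)$, so
$$Q_tw_{i,l_i}=Q_tv_i,\qquad\|w_{i,l_i}\|^2\le\frac{l_i+1}L\le(G_t)_{ii}+\frac2L.$$
The interval $(0,l_i]$ is a disjoint union of at most $s$ dyadic intervals. Thus $\xi_iw_{i,l_i}=U_ic_i$ for some $c_i$ with $\|c_i\|^2\le s\xi_i^2$. By (9),
$$\xi^{\mathrm T}G_t\xi=\Big\|Q_t\sum_{i\in H}\xi_iw_{i,l_i}\Big\|^2\le\sum_{i\in H}\xi_i^2\Big((G_t)_{ii}+\frac2L+s\rho\Big).$$
This proves $\operatorname{off}(G_t)\preceq\varepsilon I$. The same argument for $I-G_t$ proves $\operatorname{off}(G_t)\succeq-\varepsilon I$. Since $b=O(s^3)$, formula (11) gives $N=O(\varepsilon^{-3}s^6)$.

For the second bound, take $w_{i,l}=Q_{t(i,l)}v_i$ instead. We replace the second estimate of (10) by the Rademacher–Menshov argument. Put $\gamma=1+\lceil\log_2(T+1)\rceil$. Every interval of block indices is a disjoint union of at most $2\gamma$ dyadic intervals $\Lambda$, and every block belongs to at most $\gamma$ such intervals. Let $Q_\Lambda$ project onto the blocks in $\Lambda$.

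For fixed $i$, the intervals $J$ of one fixed length correspond to disjoint intervals of blocks. Summing over these $J$, the Cauchy–Schwarz inequality gives, for every $z$,
$$\sum_i\sum_J\langle u_{i,J},z\rangle^2\le2\gamma\sum_\Lambda\sum_i\langle v_i,Q_\Lambda z\rangle^2\le2\gamma^2\|z\|^2.$$
We may therefore use $a=\max\{2\gamma^2(s+1),\tau\}$ in (11), and obtain $N=O(\varepsilon^{-2}s^4\gamma^2)$. □

The proof applies to complex Hermitian matrices after replacing transposes with adjoints. The first bound also extends to chains of positive contractions on $\ell^2(\mathbb N)$: compress the chain to the first $m$ coordinates and use compactness of $\{1,\dots,N\}^{\mathbb N}$. In particular, it covers every nest of projections on $\ell^2(\mathbb N)$, including the spectral resolution of an unbounded self-adjoint operator.

## 4 Folds for the Whole Regularization Path

We now return to RLS. Let $\operatorname{Var}(\varphi)$ denote the total variation of a function $\varphi:[0,\infty)\to\mathbb C$.

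**Theorem 2.** *For every $K$, $B$, and $0<\varepsilon\le1/4$, there is a partition of $F$ into*
$$N=O\big(\varepsilon^{-2}\min\{\varepsilon^{-1},\log^2(n+1)\}\log^6(1/\varepsilon)\big)$$
*folds such that*
$$\|\operatorname{off}(\varphi(\widetilde K))\|\le\varepsilon\operatorname{Var}(\varphi)\quad\text{for all }\varphi.\tag{12}$$
*With a fixed basis, (3) holds for every $\lambda>0$. Whenever $h_\lambda<1-\varepsilon$, we also have*
$$\|r-r^{\rm loo}\|\le\frac{\varepsilon}{1-h_\lambda-\varepsilon}\,\|r^{\rm loo}\|\quad\text{for all }Y.\tag{13}$$
*With basis removal, the same statements hold for the partition into at most $N+n$ folds obtained by making each basis vector a fold of its own.*

*Proof.* Let $\sigma_0<\dots<\sigma_T$ be the distinct eigenvalues of $\widetilde K$. Since $\widetilde K$ has rank $n$, we have $T\le n$. The spectral projections $E_t$ of the intervals $[\sigma_t,\infty)$ form a chain, and
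$$\varphi(\widetilde K)=\varphi(\sigma_0)I+\sum_{t=1}^T(\varphi(\sigma_t)-\varphi(\sigma_{t-1}))E_t.$$
Theorem 1 therefore gives (12). The function $\sigma/(\sigma+\lambda)$ has variation one, so (3) follows. In turn, (3) implies
$$(1-h_\lambda)\|r-r^{\rm loo}\|\le\varepsilon\|r^{\rm loo}\|+\varepsilon\|r-r^{\rm loo}\|,$$
which is (13).

Splitting off the basis vectors preserves (12). With basis removal, the identity $D_\lambda(r-r^{\rm loo})=\operatorname{off}(G_\lambda)r$ still holds outside $B$, because those folds contain no basis vectors. On $B$, both sides vanish. Hence (3) and (13) follow as before. □

The folds do not depend on the labels, so they serve any number of outputs at once. Where $h_\lambda\le1/2$, the two root mean squared CV errors agree within a factor $1\pm4\varepsilon$. By splitting folds, we can also make every fold have at most $\lceil m/N\rceil$ elements while at most doubling their number.

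For noisy labels, $\|r^{\rm loo}\|^2$ includes noise of order $m$. The next bound shows that only the bias and the degrees of freedom $\operatorname{tr}G_\lambda$ contribute to the discrepancy.

**Proposition 1.** *Use the folds of Theorem 2. Let $Y$ have any mean $Y^*$ and covariance at most $\sigma^2I$. If $h_\lambda\le1/2$, then*
$$\mathbb E\|r-r^{\rm loo}\|^2\le64\big(\varepsilon^2\|Y^*-G_\lambda Y^*\|^2+\varepsilon\sigma^2\operatorname{tr}G_\lambda\big).$$

*Proof.* Put $\Delta=\operatorname{off}(G_\lambda)$. By (2),
$$r-r^{\rm loo}=(D_\lambda-\Delta)^{-1}\Delta D_\lambda^{-1}S_\lambda Y.$$
The two inverses have norms at most $4$ and $2$, and $\|S_\lambda\|\le1$. The expectation is thus at most $64(\varepsilon^2\|S_\lambda Y^*\|^2+\sigma^2\|\Delta\|_2^2)$. Finally, $\|\Delta\|_2^2=\operatorname{tr}(\Delta G_\lambda)\le\varepsilon\operatorname{tr}G_\lambda$. □

Because (12) allows complex functions, it also reaches learners to which (1) does not apply. Consider gradient flow on the squared loss, started at zero and stopped at time $t>0$. When it is trained on $\overline H$, its residuals on $H$ are
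$$Y_H-\widetilde K_{H\overline H}\int_0^t\exp(-u\widetilde K_{\overline H\,\overline H})\,du\;Y_{\overline H}.$$
Let $r(t)$ and $r^{\rm loo}(t)$ be the resulting CV residual vectors.

**Proposition 2.** *Use the folds of Theorem 2 with $\varepsilon\le1/32$. For all $Y$ and all $t>0$ with $h_{1/t}\le1/2$,*
$$\|r(t)-r^{\rm loo}(t)\|\le600\,\varepsilon\,\|S_{1/t}Y\|.$$

*Proof.* Let the contour $\mathcal C$ consist of the two rays $\arg z=\pm2\pi/3$, $|z|\ge1/t$, joined by the circular arc through $1/t$ and oriented upwards. Let $r_z$ be defined by (1) with $\lambda=z$. The residue theorem gives
$$r(t)=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{tz}r_z\,\frac{dz}z,$$
and likewise for LOOCV.

Write $S_z=\varphi_z(\widetilde K)$ with $\varphi_z(\sigma)=z/(\sigma+z)$. On $\mathcal C$ we have $|\sigma+z|\ge(\sigma+|z|)/2$ for $\sigma\geq0$. Hence $\operatorname{Var}(\varphi_z)\le4$ and
$$\varphi_{1/t}\le\varphi_{|z|}\le|\varphi_z|\le2\varphi_{|z|}\le2t|z|\varphi_{1/t}.$$
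For fixed $z$, the values of $\varphi_z$ lie in a sector of angle $2\pi/3$. Each diagonal entry of $S_z$ is an average of these values, so $|(S_z)_{ii}|\ge(S_{1/t})_{ii}/2\ge1/4$.

By (12), $\|\operatorname{off}(S_z)\|\le4\varepsilon\le1/8$. The identity used in Proposition 1 now gives
$$\|r_z-r_z^{\rm loo}\|\le8\cdot4\varepsilon\cdot4\,\|S_zY\|\le256\,\varepsilon\,t|z|\,\|S_{1/t}Y\|.$$
The claim follows from $\int_{\mathcal C}|e^{tz}|\,t\,|dz|\le4e^{-1/2}+4\pi e/3<14$. □

Lemma 2 does not provide an efficient algorithm, but recent constructive solutions of the Kadison–Singer problem [16,17] can replace it. We use Proposition 5.2 of [17]. Suppose that rational matrices $A_i\succeq0$ have traces at most $\delta$, that $t_0=\|\sum_iA_i\|$, and that $2^k\delta\le t_0/67$. Then a deterministic polynomial-time algorithm divides them into $2^k$ parts, each with sum within $11.5\sqrt{\delta t_02^{-k}}$ of $2^{-k}\sum_iA_i$ in norm.

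Choose $k$ so that $67\delta\le t_02^{-k}\le268\delta$, or make no split if $t_0\le268\delta$. This yields at most $1+t_0/\delta$ parts whose sums have norm at most $500\delta$.

**Proposition 3.** *For rational $K$ and rational $0<\varepsilon\le1/4$, a partition into $O(\varepsilon^{-8})$ folds satisfying (3) with a fixed basis for all $\lambda>0$ can be computed deterministically in time polynomial in $1/\varepsilon$ and the input length.*

*Proof.* The nonzero eigenvalues of $\widetilde K$ lie in $[2^{-\ell},2^\ell]$, with $\ell$ polynomial in the input length. A rational geometric grid of polynomially many parameter values therefore approximates every $G_\lambda$ within $\varepsilon/4$. It suffices to pave this finite chain to accuracy $\varepsilon'=\varepsilon/2$.

We follow the proof of Theorem 1. The matrices $V_t$ can be taken rational: use a rational $LDL^{\mathrm T}$ factorization, and write each positive pivot $p/q=pq/q^2$ as a sum of squares using the binary expansion of $pq$. Lemma 1, with $\eta=1/(2L)$, asserts feasibility of a bounded convex program. The ellipsoid method [18] finds rational admissible vectors satisfying its inequalities within a factor of two. This gives the $U_i$, with $a=O(Ls^3)$ and $\tau=O(s)$.

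It remains to obtain (9) with $\rho=\varepsilon'/(2s)$. Let $X$ have blocks $X_{ij}=U_i^{\mathrm T}U_j$ for $i\ne j$, and zero diagonal blocks. Then $\|X\|\le a$ and $\sum_j\|X_{ij}\|_2^2\le a\tau$. Put $\delta=\rho^2/500$.

As in [19], color the indices by local search, using $\lceil2a\tau/\delta\rceil$ colors and edge weights $\|X_{ij}\|_2^2$. If an index has weight greater than $\delta$ to its own color, move it to a color to which it has weight at most $\delta/2$. Each move lowers the total monochromatic weight by at least $\delta/2$, so there are polynomially many moves.

For a final color class $E$, the matrices $A_i=X_{Ei}(X_{Ei})^{\mathrm T}$, $i\in E$, have traces at most $\delta$ and sum $(X_{EE})^2\preceq a^2I$. The algorithm above splits $E$ into $O(a^2/\delta)$ sets $H$ with
$$\|X_{HH}\|^2\le\Big\|\sum_{i\in H}A_i\Big\|\le\rho^2.$$
This implies (9). The total number of folds is $O(a^3\tau/\rho^4)=O(\varepsilon^{-7}s^{14})=O(\varepsilon^{-8})$. □

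We do not claim that this is faster than computing LOOCV of RLS directly as in [1].

## 5 Lower Bounds on the Number of Folds

The following examples explain the restrictions in Theorem 2. The first uses conference matrices, as does the lower bound for paving in [20].

**Proposition 4.**

(a) *For $\varepsilon\le1/10$, condition (3) can require $1/(80\varepsilon^2)$ folds at a single $\lambda$.*

(b) *For $\varepsilon<1/4$ and even $m$, there is a problem on which independent uniform assignment to $N$ folds satisfies (3) with probability at most $(1-1/N)^{m/2}$.*

(c) *For $\varepsilon\le1/4$ and arbitrarily large $n$, there are a kernel matrix and nested bases of sizes $1,\dots,n$ for which satisfying (3) for all these bases and all $\lambda$ requires more than $\sqrt{2n}$ folds.*

(d) *With basis removal and $\varepsilon\le1/8$, condition (3) can require $n$ folds at a single $\lambda$.*

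(e) *Without a restriction on leverage, any prescribed bound on $\|r-r^{\rm loo}\|/\|r^{\rm loo}\|$ for all $Y\neq0$ can require $m$ folds.*

*The examples in (a)–(d) use only parameter values at which all leverages are at most $1/2$.*

*Proof.* Every symmetric $G$ with eigenvalues in $(0,1)$ is the hat matrix of standard RLS for $K=G(I-G)^{-1}$ and $\lambda=1$. Below, $e_i$ is a coordinate vector and $\mathbf 1$ is the vector of ones.

(a) Let $q$ be the largest power of five below $1/(16\varepsilon^2)$. Paley's construction gives a symmetric matrix $C$ of order $q+1$ with zero diagonal, other entries $\pm1$, and $C^2=qI$. All off-diagonal entries of $G=I/2+C/(4\sqrt q)$ exceed $\varepsilon$ in absolute value. Every fold must therefore be a singleton, and $q\ge1/(80\varepsilon^2)$.

(b) Let $G$ be a direct sum of $2\times2$ blocks with diagonal entries $1/2$ and other entries $1/4$. All $m/2$ pairs must be separated.

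(c) Take $\nu$ non-basis indices and $n=\binom\nu2$ basis indices. For the $j$th pair $\{i,i'\}$ of non-basis indices, put $u_j=e_i+e_{i'}$ and $\phi_j=e_j+M^ju_j$. Let $K$ be $\sum_j\phi_j\phi_j^{\mathrm T}$ plus the identity on the non-basis coordinates. This matrix is positive definite.

The basis $\{1,\dots,j\}$ gives $\widetilde K=\sum_{k\le j}\phi_k\phi_k^{\mathrm T}$. At $\lambda=M^{2j}$, its hat matrix tends to $u_ju_j^{\mathrm T}/3$ as $M\to\infty$. For large $M$, all $\nu>\sqrt{2n}$ non-basis indices must thus lie in different folds.

(d) Fix $n$ and let $m=3n$. Take $K_{BB}=\delta(I+\mathbf 1\mathbf 1^{\mathrm T})$, let $K_{\overline BB}$ consist of two stacked identity matrices, and let $K_{\overline B\,\overline B}$ be a multiple of $I$ large enough to make $K$ positive definite. The duplicated rows have leverage at most $1/2$, and the basis rows have leverage $O(\delta^2)$. In this part, implied constants may depend on $n$.

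Suppose that basis indices $i\ne j$ share a fold $H$, and let $Y$ be column $j$ of $K$. Consider the limit $\lambda\to0$. Leaving out any index other than $j$ gives an exact fit, so its LOOCV residual is zero. When $j$ is left out, the fitted coefficients are $O(\delta)$, since at $\delta=0$ the remaining regressors are linearly independent and orthogonal to the labels. Hence $r^{\rm loo}=(2\delta+O(\delta^2))e_j$.

Rows $i$ and $j$ of $K$ agree on $B\setminus H$, so their hold-out predictions agree. Thus $r_j-r_i=Y_j-Y_i=\delta$, and
$$\frac{\|r-r^{\rm loo}\|}{\|r^{\rm loo}\|}\ge\frac1{2\sqrt2}-O(\delta).$$
Choosing first $\delta$ and then $\lambda$ small makes the ratio exceed $1/3$. But (3), with $\varepsilon\le1/8$ and $h_\lambda\le1/2$, bounds it by $1/3$. The basis vectors must therefore occupy $n$ different folds.

(e) Take $I-G=\mathbf 1\mathbf 1^{\mathrm T}/(2m)+\delta I$. If $i\ne j$ share a fold, choose $Y$ so that $r=e_i-e_j$. By (2), $r^{\rm loo}=\delta(\delta+1/(2m))^{-1}r$, and the ratio equals $1/(2m\delta)$. This is unbounded as $\delta\to0$. □

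Part (c) needs the two parameters to vary independently. If the basis grows while $\lambda$ stays fixed or decreases, the hat matrices form a chain and Theorem 1 applies.

## 6 Conclusion

Matching $N$-fold CV to LOOCV for all labels, in the leverage-weighted sense of (3), is the same as paving the hat matrix. We proved that a whole chain of positive contractions can be paved with a number of blocks depending only on the accuracy. For standard RLS and for sparse RLS with a fixed basis, one bounded collection of folds therefore serves all labels and all regularization parameter values. The relative error is small wherever the leverages stay away from one. Removing held-out basis vectors changes the worst-case number of folds to $n$, up to an additive term depending only on $\varepsilon$.

We have not determined the exact dependence on $\varepsilon$. Among bounds independent of the data, the optimal number of folds lies between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-3}\log^6(1/\varepsilon))$. The exponent two is attained, up to logarithms in $1/\varepsilon$, if a factor $\log^2(n+1)$ is allowed.
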